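\documentclass[12pt,reqno]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem*{thm*}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\define}[1]{{\bf\boldmath #1}}
\newcommand{\maps}{\colon}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Rplus}{\mathbb R_{\geq0}}
\newcommand{\g}{\mathfrak g}
\newcommand{\n}{\mathfrak n}
\newcommand{\m}{\mathfrak m}
\newcommand{\OO}{\mathcal O}
\newcommand{\DD}{\mathcal D}
\newcommand{\D}{\mathrm D}
\newcommand{\ev}{\varepsilon}
\DeclareMathOperator{\Spec}{Spec}
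\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\interior}{int}

\title[Clocks for smooth systems]{Clocks for smooth systems:\\
Classification on Manifolds without Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the coalgebraic Lyapunov theory of Ames, Mattenet and Moeller, a compatible unit clock is a pointed system that is complete relative to itself. We classify the smooth vector fields on manifolds without boundary that have this property. Apart from the real line, and up to reversal, they are polynomial vector fields on vector bundles over tori, one for each spectrum satisfying two combinatorial conditions. We decide which of them satisfy the hypothesis of the existence and uniqueness theorem, and so classify the curve objects among manifolds without boundary. Allowing a boundary, we show that the only such clocks satisfying the comparison lemma are the half-line, the minimal linear flows on tori, and exponential decay on $[0,1]$.
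\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A solution of a differential equation is a map from one dynamical system to another. Its domain is the system $\dot t=1$, which plays the role of a clock. The clock can also be used to solve itself: for each $p\in\R$ there is exactly one map of systems $\R\to\R$ sending $0$ to $p$, namely $t\mapsto t+p$. Addition of times is thus a consequence of the dynamics.

Ames, Mattenet and Moeller \cite{AMM} use this property to extend the categorical Lyapunov theory of \cite{AMT} from flows to coalgebras. They call a unit clock $T$ \emph{compatible} if it has a unique $T$-shaped solution for every initial condition, and they show that $T$ is then a monoid. Under a further hypothesis, they prove that $T$-complete systems are the same as $T$-actions. Their Lyapunov theorem uses one more axiom, the comparison lemma. For vector fields, their example is the half-line. We ask: \emph{which other vector fields can serve as time?}

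One might expect a clock to be the closure of a single trajectory, since otherwise nothing seems to determine a solution elsewhere. But consider $\dot x=-x$ on $\R$, with base point $1$. A map from this system to itself satisfies $x\gamma'(x)=\gamma(x)$, so it is linear on each half-line. Smoothness at $0$ makes the two slopes equal. This system is therefore a compatible clock, with monoid $(\R,\cdot)$, although the trajectory of $1$ misses half of it. In general, a solution can be determined by its Taylor series along an attractor. This produces clocks of every dimension, and the eigenvalues at the attractor classify them.

From now on, \emph{clock} means a compatible unit clock given by a smooth vector field. A \emph{spectrum} consists of a finitely generated group of frequencies $\Gamma\subset i\R$ and a finite conjugation-invariant multiset $\Sigma$ in $\{\operatorname{Re}\lambda<0\}/\Gamma$. It is \emph{admissible} if it satisfies the two conditions on additive relations in Definition \ref{def:admissible}. To each admissible spectrum we attach an explicit polynomial vector field $T(\Gamma,\Sigma)$ on a vector bundle of rank $|\Sigma|$ over the torus dual to $\Gamma$.

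\begin{thm*}[Classification, cf.\ Theorem \ref{thm:classification}]
Up to isomorphism, the clocks without boundary are the real line, the systems $T(\Gamma,\Sigma)$ with $(\Gamma,\Sigma)$ admissible, and the reverses of those $T(\Gamma,\Sigma)$ with $\Sigma\neq\emptyset$. This list has no repetitions.
\end{thm*}

No hyperbolicity, analyticity or recurrence is assumed. For instance, exactly one clock without boundary has an equilibrium with eigenvalues $-1,-2,-3$, and none has an equilibrium with eigenvalues $-1,-2,-3,-4$.

The other two conditions in \cite{AMM} each shorten the list. An \emph{atom} of $\Sigma$ is an element that is not a sum of two or more elements. After one copy of each atom is removed, the remaining members are called \emph{resonant}.

\begin{thm*}[Existence and uniqueness, cf.\ Theorem \ref{thm:uniqueness}]
Let $T=T(\Gamma,\Sigma)$. The derivative of every $T$-flow is $T$-complete if and only if the atoms of $\Sigma$ are $\Z$-linearly independent in $\CC/\Gamma$ and at most one member of $\Sigma$ is resonant. In that case every vector field has at most one $T$-shaped solution with a given initial condition.
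\end{thm*}

\begin{thm*}[Comparison lemma, cf.\ Theorem \ref{thm:comparison}]
A clock, with or without boundary, satisfies the comparison lemma for the zero vector field on $\Rplus$ if and only if it is the half-line with $\dot t=1$, a minimal linear flow on a torus, or $[0,1]$ with $\dot x=-\kappa x$, $\kappa>0$, and base point $1$.
\end{thm*}

Here a point counts as a torus. We do not list all clocks with boundary. Remark \ref{rmk:strip} shows that new phenomena occur there.

The closest earlier work is that of Cockett, Cruttwell and Lemay \cite{CCL} on \emph{curve objects} in tangent categories. They prove that a curve object is a commutative monoid and that $\R$ is one in smooth manifolds. Corollary \ref{cor:curve} lists all the others without boundary. We know of no earlier classification of either clocks or curve objects. Clocks for hybrid and stochastic systems are constructed in \cite{MA,LMRS}.

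There is also a local theory of the vector fields commuting with a given one near an equilibrium. Cerveau and Lins Neto \cite{CLN} study the planar case. Kruff, Walcher and Zhang \cite{KWZ} bound the dimension of the centralizer, and show that it is diagonal when the eigenvalues are distinct and nonresonant. Arzhantsev, Bragin and Zaitseva \cite{ABZ} classify commutative algebraic monoids on affine spaces of dimension at most three, and our resonant examples in these dimensions appear in their lists as monoids. In our problem the attractor and the polynomial structure have to be derived, and all resonances have to be treated. Ideas borrowed for individual steps are credited where they are used.

\subsection{Overview of the paper}
Section \ref{sec:review} recalls the definitions. Section \ref{sec:models} constructs $T(\Gamma,\Sigma)$. Section \ref{sec:attractor} shows that, up to reversal, a clock other than the line or half-line contracts exponentially onto a torus. Section \ref{sec:eigen} builds polynomial coordinates from this contraction. Sections \ref{sec:classification}, \ref{sec:uniqueness} and \ref{sec:comparison} prove the three theorems above.

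\section{Reviewing Unit Clocks}
\label{sec:review}

We specialize \cite[Section 6]{AMM} to vector fields. Manifolds are Hausdorff, second countable and of a single dimension, and maps are $C^\infty$. A clock may have boundary. State and parameter spaces may have corners, so that products exist. A \define{system} is a manifold with a vector field; we do not consider coalgebras of the tangent functor that are not sections. A \define{map of systems} $\gamma\maps(T,X)\to(E,Z)$ satisfies $d\gamma\circ X=Z\circ\gamma$.

\begin{defn}
Let $(T,X)$ be a system with a base point $e$. A \define{solution} of $(E,Z)$ with initial condition $g\maps B\to E$ is a map $\gamma\maps T\times B\to E$ such that each $\gamma(-,b)$ is a map of systems and $\gamma(e,b)=g(b)$. The system $(E,Z)$ has the \define{uniqueness property} if every $g$ has at most one solution, and is \define{$T$-complete} if every $g$ has exactly one. We call $(T,X,e)$ a \define{clock} if $(T,X)$ is $T$-complete.
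\end{defn}

Isomorphisms of clocks preserve the vector field and the base point. The \define{reverse} $(T,-X,e)$ of a clock is a clock. If $T$ is a smooth monoid with unit $e$, a \define{$T$-flow} is an action $\phi\maps T\times E\to E$. Its \define{derivative} is the vector field $\D\phi(y)=d\phi_{(e,y)}(X(e),0)$.

A tangent vector is \define{inward} if it is the initial velocity of a curve $[0,1)\to T$. At a boundary point these vectors form a closed half-space, and smooth maps preserve them. An everywhere inward vector field has a local forward flow, whose time-$s$ maps are injective with invertible derivative. Indeed, extend the field to a manifold $\widehat T\supseteq T$ of the same dimension without boundary. By Gr\"onwall's inequality for a boundary coordinate, forward trajectories do not leave $T$.

The monoid structure in the next lemma is from \cite{AMM}. Its commutativity is the analogue of \cite[Theorem 4.19]{CCL}.

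\begin{lem}
\label{lem:monoid}
A clock is a commutative smooth monoid with unit $e$, and its endomorphisms as a system are the maps $R_p(x)=xp$. If $X(e)$ is inward, then the trajectory $a_s$ of $e$ exists for all $s\geq0$, and the forward flow is $R_{a_s}$.
\end{lem}
\begin{proof}
Reversing if necessary, assume $X(e)$ is inward. Let $R_p$ be the unique endomorphism with $R_p(e)=p$, and put $xp=R_p(x)$. This is smooth in $(x,p)$, being the solution with initial condition $\mathrm{id}_T$. Uniqueness gives $R_e=\mathrm{id}$ and $R_qR_p=R_{pq}$, so $T$ is a monoid.

Every $X(p)=dR_p(X(e))$ is inward, so $a_s$ exists for small $s\geq 0$. Then $a_sp$ is the trajectory of $p$, on an interval independent of $p$. Hence the flow $p\mapsto a_sp$ exists for all $s\geq0$. It is an endomorphism sending $e$ to $a_s$, so $a_sp=pa_s$. Therefore $x\mapsto px$ commutes with the flow. It is an endomorphism sending $e$ to $p$, so it equals $R_p$.
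\end{proof}

\begin{lem}
\label{lem:integral}
On a clock, every real function $F$ with $XF=0$ is constant. In particular, a clock is connected.
\end{lem}
\begin{proof}
In dimension $0$ the constant map $e$ is an endomorphism fixing $e$, so $T$ is a point. Otherwise assume $X(e)$ is inward and put $u=(F-F(e))^2$. For $c\geq0$, the map $x\mapsto a_{cu(x)}x$ commutes with the flow and fixes $e$, so it is the identity. Thus $X$ vanishes on the open set $\{u\neq0\}$. Any diffeomorphism compactly supported in that set is an endomorphism fixing $e$, so the set is empty.
\end{proof}

\section{Polynomial Clocks}
\label{sec:models}

\begin{defn}
A \define{spectrum} $(\Gamma,\Sigma)$ is a finitely generated subgroup $\Gamma\subset i\R$ together with a finite multiset $\Sigma$ in $\{\operatorname{Re}\lambda<0\}/\Gamma$ that is invariant under complex conjugation. Write $\widetilde\Sigma\subset\CC$ for the set of numbers whose class occurs in $\Sigma$.

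In $\CC/\Gamma$, write $\mu\preceq\lambda$ if $\lambda-\mu$ is a sum of elements of $\Sigma$, possibly empty and with repetitions allowed. For $\mu\preceq\lambda$ in $\Sigma$, put $\lfloor\lambda/\mu\rfloor=\max\{j:j\mu\preceq\lambda\}$. The minimal elements of $\Sigma$ are its \define{atoms}. One copy of each atom is an \define{atomic} member of $\Sigma$, and all other members are \define{resonant}.
\end{defn}

Since real parts are negative, $\preceq$ is a partial order and every element of $\Sigma$ is a sum of atoms.

\begin{defn}
\label{def:admissible}
A spectrum is \define{admissible} if it satisfies:
\begin{itemize}
\item[\textbf{A1:}] (factorization) Every element of $\Sigma$ is a sum of atoms in exactly one way.
\item[\textbf{A2:}] (chains) For every resonant $\lambda$, the resonant members $\preceq\lambda$, listed with multiplicity, form a chain $\mu_0\preceq\dots\preceq\mu_r=\lambda$, and
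\[
\lfloor\mu_i/\mu_0\rfloor=\lfloor\lambda/\mu_0\rfloor\qquad(1\leq i\leq r).
\]
\end{itemize}
The \define{degree} of an atomic member is $0$, and that of $\mu_i$ is $\lfloor\mu_i/\mu_0\rfloor+i$.
\end{defn}

The degrees do not depend on $\lambda$, because the chain below $\mu_i$ is an initial segment of the chain below $\lambda$. We will build a system with one coordinate for each member of $\Sigma$. The coordinate for a member $\lambda$ of degree $j$ will read $s^je^{\lambda s}$ along the trajectory of the base point.

\begin{defn}
A \define{weighted algebra} with spectrum $(\Gamma,\Sigma)$ is a polynomial algebra $A=\CC[\Gamma][x_1,\dots,x_m]$ over the group algebra of $\Gamma$, with:
\begin{itemize}
\item a grading $A=\bigoplus_{\lambda\in\CC}A_\lambda$, in which the basis element $\chi_\omega\in\CC[\Gamma]$ has weight $\omega$ and the weights of the $x_i$ represent the members of $\Sigma$;
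\item an antilinear algebra involution with $\overline{\chi_\omega}=\chi_{-\omega}$ and $\overline{A_\lambda}=A_{\bar\lambda}$;
\item a derivation $X$ that commutes with the involution, preserves each $A_\lambda$, and has $\lambda$ as its only eigenvalue there.
\end{itemize}
Let $\Spec A$ be the set of algebra maps $A\to\CC$ that preserve conjugation.
\end{defn}

Each $A_\lambda$ is finite-dimensional. For $\lambda\in\widetilde\Sigma$, let $N_\lambda\subseteq A_\lambda$ be its intersection with the square of the ideal $(x_1,\dots,x_m)$. Choose complements $U_\lambda$ to $N_\lambda$ such that $\chi_\omega U_\lambda=U_{\lambda+\omega}$ and $\overline{U_\lambda}=U_{\bar\lambda}$. The only constraint on a single $U_\lambda$ arises when $\lambda-\bar\lambda\in\Gamma$, and then we choose it invariant under the antilinear involution
\begin{equation}
\label{eq:sigma}
\sigma(F)=\chi_{\lambda-\bar\lambda}\overline F.
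\end{equation}
Bases of the $U_\lambda$, for one $\lambda$ in each class, are again polynomial generators.

A point of $\Spec A$ restricts to a point of the torus $\operatorname{Hom}(\Gamma,U(1))$. The algebra maps over a given point of the torus form a copy of $\CC^m$, with these generators as coordinates. Conjugation acts on it by an antilinear involution depending smoothly on the point. So $\Spec A$ is a real vector bundle of rank $m$ over the torus. The automorphisms $e^{sX}$ give it a complete flow, whose forward trajectories all approach the zero section.

Now let $(\Gamma,\Sigma)$ be admissible. Let $A(\Gamma,\Sigma)$ be generated over $\CC[\Gamma]$ by symbols $x_{\lambda,j}$ of weight $\lambda$, subject to $\chi_\omega x_{\lambda,j}=x_{\lambda+\omega,j}$. Here $\lambda\in\widetilde\Sigma$, and $j$ runs over the degrees of the members in the class of $\lambda$. Put $\overline{x_{\lambda,j}}=x_{\bar\lambda,j}$. Define an algebra map $\ev$ to functions of $s$ by
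\[
\ev(\chi_\omega)=e^{\omega s},\qquad \ev(x_{\lambda,j})=s^je^{\lambda s}.
\]
The \define{degree} of a monomial is the exponent of $s$ in its image. Its \define{class} is its weight modulo $\Gamma$.

\begin{lem}
\label{lem:degrees}
For $\lambda\in\widetilde\Sigma$, the monomials of weight $\lambda$ have degrees $0,1,\dots,\dim A_\lambda-1$, each occurring once. Hence $\ev$ is injective on $A_\lambda$.
\end{lem}
\begin{proof}
A monomial in the resonant generators whose class is $\preceq\lambda$ can be completed to weight $\lambda$ by atomic generators and a character $\chi_\omega$. By \textbf{A1} the completion is unique, and it does not change the degree. So it suffices to list these resonant monomials.

If no resonant member is $\preceq\lambda$, there is only $1$. Otherwise let $y_0,\dots,y_r$ be generators for the chain in \textbf{A2}, and put $c=\lfloor\lambda/\mu_0\rfloor$. A product $y_iy_l$ with $i\geq1$ has class $\succeq\mu_i+\mu_0\succeq(c+1)\mu_0$, so it cannot occur as a factor. The list is therefore $1,y_0,\dots,y_0^c,y_1,\dots,y_r$, with degrees $0,\dots,c+r$.
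\end{proof}

Write $w_{\lambda,j}$ for the monomial of weight $\lambda$ and degree $j$.

\begin{defn}
Make $A(\Gamma,\Sigma)$ a weighted algebra by setting
\[
X\chi_\omega=\omega\chi_\omega,\qquad Xx_{\lambda,j}=\lambda x_{\lambda,j}+j\,w_{\lambda,j-1}.
\]
Let $T(\Gamma,\Sigma)$ be the system $\Spec A(\Gamma,\Sigma)$ with base point $e\maps F\mapsto\ev(F)(0)$.
\end{defn}

Since $\ev X=\frac d{ds}\ev$, the map $\ev$ is restriction to the trajectory of $e$. We prove in Section \ref{sec:classification} that these systems are clocks.

\begin{example}[Tori and the M\"obius band]
The systems $T(\Gamma,\emptyset)$ are the minimal linear flows on tori. For $\Gamma=i\Z$ and $\Sigma=\{-1+i/2\}$, the generator satisfies $\bar x=\chi_{-i}x$, and we obtain the open M\"obius band.
\end{example}

\begin{example}[Planes]
Every spectrum with $|\Sigma|\leq2$ is admissible. Take $\Gamma=0$. Two atoms give a linear system, on the monoid $(\R^2,\cdot)$ or $(\CC,\cdot)$. For an integer $k\geq1$, the spectrum $\{-1,-k\}$ gives
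\[
\dot x=-x,\qquad\dot y=-ky+x^k,\qquad e=(1,0),
\]
with multiplication $(x,y)(x',y')=(xx',\,x^ky'+x'^ky)$.
\end{example}

\begin{example}[Higher resonances]
Again take $\Gamma=0$. The spectrum $\{-1,-2,-3\}$ is admissible, with coordinates $x,y,z$ reading $e^{-s}$, $se^{-2s}$, $s^2e^{-3s}$. The spectrum $\{-1,-2,-3,-4\}$ fails \textbf{A2}, which reflects the fact that $y^2$ and $xz$ both read $s^2e^{-4s}$. The spectrum $\{-2,-3,-6\}$ fails \textbf{A1}.
\end{example}

\section{The Attractor of a Clock}
\label{sec:attractor}

Let $T$ be a connected commutative smooth monoid of dimension $n$, possibly with boundary. Let $\g$ be its tangent space at $e$, and let $C\subseteq\g$ be the set of inward vectors. For $\eta\in\g$ put $X_\eta(p)=(dR_p)_e\eta$. Every $R_p$ carries $X_\eta$ to itself.

For $\eta\in C$ the field $X_\eta$ is inward. As in Lemma \ref{lem:monoid}, the trajectory $\exp(s\eta)$ of $e$ exists for all $s\geq0$, and the flow is multiplication by it. It follows that the fields $X_\eta$ commute, that $\exp\maps C\to T$ is a smooth homomorphism, and that $(d\exp)_\theta\eta=X_\eta(\exp\theta)$. Put $S=\exp C$. For $g\in S$ the map $R_g$ is injective with invertible derivative.

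\begin{defn}
A \define{contracting monoid} is such a monoid together with a vector field $X=X_\xi$, $\xi\in C$, and an idempotent $f$ satisfying the following. Write $a_s=\exp(s\xi)$.
\begin{itemize}
\item[\textbf{C1:}] (torus) $K=fT$ is an embedded torus, and is a group under the multiplication of $T$. The vectors $X_\eta(f)$ span its tangent space at $f$, and $\{a_sf: s\geq0\}$ is dense in it.
\item[\textbf{C2:}] (contraction) Fix a proper embedding $\iota$ of $T$ in Euclidean space, and put $\delta(x)=|\iota(x)-\iota(fx)|$. There is $\kappa>0$ such that every compact $L\subseteq T$ has a constant $c_L$ with
\[
\delta(a_sx)\leq c_Le^{-\kappa s}\delta(x)\qquad(x\in L,\ s\geq0).
\]
\end{itemize}
\end{defn}

\begin{thm}
\label{thm:attractor}
Up to reversal, a clock is $(\R,\partial_t,0)$, or $(\Rplus,\partial_t,0)$, or a contracting monoid.
\end{thm}

The proof takes the rest of this section. Its model is Weil's lemma that a one-parameter subgroup is either proper or relatively compact. A limit point of our trajectory need not be invertible, so we first show that some power of it behaves like a group element. This imitates a familiar property of algebraic monoids \cite{Putcha}. Lemma \ref{lem:path} compares the endpoints of a path, Lemma \ref{lem:retraction} bounds the rank of multiplication, and Lemma \ref{lem:power} finds the power.

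Write $y=\eta\cdot x$ if $\exp(\theta)y=\exp(\theta+\eta)x$ for some $\theta$ with $\theta,\theta+\eta\in C$. Since elements of $S$ can be cancelled, this then holds for all such $\theta$. Write $x\sim y$ if $y=\eta\cdot x$ for some $\eta\in\g$. This is an equivalence relation compatible with multiplication. When $C=\g$, its classes are the orbits of the group $S$. Put
\[
\n_x=\{\eta:X_\eta(x)=0\},\qquad \DD_x=\{X_\eta(x):\eta\in\g\},\qquad r(x)=\dim\DD_x.
\]
We have $\n_{xy}\supseteq\n_x$, and $x\sim y$ implies $\n_x=\n_y$. The function $r$ is lower semicontinuous. The set $H_x=\{\eta:\eta\cdot x=x\}$ is a closed subgroup of $\g$ with Lie algebra $\n_x$.

A smooth path $y$ is \define{horizontal} at $t$ if $y'(t)\in\DD_{y(t)}$. Since $dR_p\DD_x=\DD_{xp}$, products of horizontal paths are horizontal.

\begin{lem}
\label{lem:path}
Let $y\maps[0,1]\to T$ be smooth and horizontal on $[0,1)$. If $\n_{y(t)}$ is constant on $[0,1]$, then $y(1)\sim y(0)$.
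\end{lem}
\begin{proof}
Let $\m$ be a complement of $\n_{y(0)}$. It maps isomorphically onto each $\DD_{y(t)}$. By continuity $y$ is horizontal at $1$, so $y'(t)=X_{\mu(t)}(y(t))$ for a smooth $\mu\maps[0,1]\to\m$. Put $\eta(t)=\int_0^t\mu$, and choose $\theta$ with $\theta-\eta(t)\in C$ for all $t$. Then $\exp(\theta-\eta(t))\,y(t)$ has derivative zero.
\end{proof}

Let $Y$ be the smallest closed union of $\sim$-classes containing $e$. It contains $\overline S$. It is a submonoid, because for $x\in Y$ the set $\{y:xy\in Y\}$ is a closed union of classes containing $e$. For any $p$, the set $\{x:\rank(dR_p)_x\leq r(p)\}$ is also a closed union of classes containing $e$, since $R_p$ commutes with $R_g$ for $g\in S$. Hence
\begin{equation}
\label{eq:rank}
\rank(dR_p)_x\leq r(p)\qquad(x\in Y,\ p\in T).
\end{equation}
Call $p$ \define{regular} if $p^2\sim p$. After multiplying a regular $p$ by an element of $S$, we can arrange that $p^2=hp$ with $h\in\exp(\interior C)$.

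\begin{lem}
\label{lem:retraction}
If $p\in Y$ is regular, then $dR_p$ has rank at most $r(p)$ everywhere. If moreover $p^2=hp$ with $h\in S$, then near each of its points $pT$ lies in a submanifold of $\widehat T$ of dimension $r(p)$.
\end{lem}
\begin{proof}
We may assume $p^2=hp$. For $y\in pT$ we have $py=hy$. Let $M,H$ be the derivatives of $R_p,R_h$ at $y$, and let $M',H'$ be their derivatives at $py$. Differentiating $R_pR_p=R_hR_p=R_pR_h$ gives $M'M=H'M=M'H$. Thus $MH^{-1}M=H'^{-1}M'M=M$, so $H^{-1}M$ is a projection.

Its rank is its trace, which is constant on the connected set $pT$. At $y=p$ the rank is at most $r(p)$ by \eqref{eq:rank}, and at least $r(p^2)=r(p)$. So $dR_p$ has rank $r(p)$ on $pT$. For any $x$, the identity $R_hR_p=R_pR_p$ gives $\rank(dR_p)_x\leq\rank(dR_p)_{px}=r(p)$.

Finally, $pT$ satisfies the equation $R_p=R_h$. In charts, the derivative $M-H$ of this equation has rank $n-r(p)$ at $y$. Taking $n-r(p)$ independent components gives the submanifold.
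\end{proof}

\begin{lem}
\label{lem:power}
Every $q\in\overline S$ has a regular power.
\end{lem}
\begin{proof}
Replacing $q$ by a power, assume $\n_{q^2}=\n_q$. Among the regular $p\in Y$ with $pq\sim q$, which include $e$, choose one with $r(p)$ minimal. The set $W=\{x:\n_{xq}=\n_q\}$ is an open neighborhood of $q$. Choose a smooth path $c\maps[0,1]\to W$ from a point of $S$ to $q$, and put $y(t)=c(t)p$.

The set of $t$ with $\n_{y(t)}=\n_p$ is open and contains $0$. For such $t$, the image of $(dR_p)_{c(t)}$ contains $\DD_{y(t)}$, and so equals it by Lemma \ref{lem:retraction}. Thus $y$ is horizontal there. If this set is all of $[0,1]$, then Lemma \ref{lem:path} gives $q\sim pq\sim p$, and $q$ is regular.

Otherwise let $t_0$ be the first time outside it, and put $p_1=y(t_0)$. Then $r(p_1)<r(p)$. For $t<t_0$ we have $y(t)\sim p$, so $p_1\in Y$. The path $y(t)q$ is horizontal on $[0,t_0)$. Since $y(t)q\sim c(t)q$, we have $\n_{y(t)q}=\n_q$ on $[0,t_0]$. Lemma \ref{lem:path} gives $p_1q\sim q$.

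Choose $p_2=p_1^k$ with $\n_{p_2^2}=\n_{p_2}$. As $p$ is regular and divides $p_2$, we have $pp_2\sim p_2$. So for $t<t_0$ the path $y(t)^kp_2$ is horizontal and lies in the class of $p_2$. It ends at $p_2^2$, and Lemma \ref{lem:path} gives $p_2^2\sim p_2$. Now $p_2\in Y$ is regular, $p_2q\sim q$, and $r(p_2)<r(p)$. This contradicts the choice of $p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:attractor}]
After reversal, $\xi=X(e)\in C$, and $X=X_\xi$. The set $\Omega=\{s:s\xi\in C\}$ is $\R$ or $\Rplus$.

\emph{Case 1: for every $g\in S$, the map $s\mapsto a_sg$ is proper on $\Omega$.}
Put $G=\g/H_e$, where $H_e$ is discrete. If $e\in\partial T$, then $\exp(\partial C)$ consists of invertible elements and so lies in $\partial T$, while $\exp(\interior C)$ is interior. In particular $H_e\subseteq\partial C$ in that situation. In either situation, $\exp$ identifies $C/H_e$ diffeomorphically with $S$, and $S$ is open in $T$. The maximal torus of $G$ lies in $C/H_e$, so by properness it does not contain $\R\xi$. Thus $\R\xi$ is a closed copy of $\R$ in $G$.

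For compact $B\subseteq C$, the set $\{a_s\exp\eta:s\in\Omega,\ \eta\in B\}$ is closed in $T$. Indeed, suppose that $a_{s_j}\exp\eta_j$ and $\eta_j$ converge. Choose $\theta\in C$ with $\theta-B\subseteq C$. Multiplying by $\exp(\theta-\eta_j)$ shows that $a_{s_j}\exp\theta$ converges, so $s_j$ is bounded.

Any compactly supported function on $G/\R\xi$ pulls back to a function on $S$ supported in such a set. (If $\Omega=\Rplus$, obtain $B$ by projecting to $\partial C$ along $\xi$.) Its extension by zero is smooth and killed by $X$, hence constant by Lemma \ref{lem:integral}. Therefore $G=\R\xi$ and $S=T$. So $T$ is $\R$ or $\Rplus$, with $X=\partial_t$.

\emph{Case 2: $a_{s_j}g\to q$ for some $g\in S$ and $|s_j|\to\infty$.}
If $s_j\to-\infty$, then $-\xi\in C$ and we reverse again. So assume $s_j\to+\infty$. Powers of $q$ and their multiples by $S$ are limits of the same kind. By Lemma \ref{lem:power} we may assume
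\[
q^2=\exp(\theta)q,\qquad g=\exp\beta,\qquad\theta,\beta\in\interior C.
\]

Let $Q=\g/H_q$, and let $Q^+$ be the image of $\interior C$. The map $\psi\maps Q^+\to qT$, $\psi(\eta)=\exp(\eta)q$, is an injective immersion of a manifold of dimension $r(q)$. By Lemma \ref{lem:retraction} it is an embedding onto a relatively open subset of $qT$. Since $\psi(s_j\xi+\beta)\to q^2=\psi(\theta)$, the sequence $s_j\xi$ converges in $Q$. As $Q$ is the product of a vector space and a torus, the closure $Q_0$ of $\Rplus\xi$ is a subtorus. The set $Q^+$ is open and invariant under $\Rplus\xi$, so it is invariant under $Q_0$.

Suppose $Q_0\neq Q$. Choose a nonconstant $Q_0$-invariant function $b$ on $Q^+$ with compact support. Define $F(x)=b(\psi^{-1}(xq))$ where this makes sense, and $F(x)=0$ elsewhere. Then $F$ is smooth, $XF=0$, and $F(\exp\eta)=b(\eta)$ for $\eta\in\interior C$. This contradicts Lemma \ref{lem:integral}. Hence $Q=Q_0=Q^+$.

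The set $K=\psi(Q)$ is compact and open in the connected set $qT$, so $K=qT$. Since $\psi(\eta)\psi(\eta')=\psi(\eta+\eta'+\theta)$, it is a group with unit $f=\psi(-\theta)$, and $fT=K$. This proves \textbf{C1}. As $f\in Sq$, we may change $g=\exp\beta$ so that $a_{s_j}g\to f$.

For \textbf{C2}, consider the smooth map $(p,x)\mapsto\iota(px)-\iota(fpx)$. It vanishes when $p=f$, and also when $x\in K$. So for $p$ and $x$ in a compact set,
\begin{equation}
\label{eq:mixed}
\delta(px)\leq c\,|\iota(p)-\iota(f)|\,\delta(x).
\end{equation}
Next put $u=\iota-\iota R_f$. Then $X_\beta u=X_\beta\iota-(X_\beta\iota)R_f$, so $|X_\beta u|\leq c'|u|$ on the compact set $L_0=\{\delta\leq1\}$. By Gr\"onwall's inequality, $\delta(gy)<e^{-c'}$ implies $\delta(y)\leq e^{c'}\delta(gy)$.

Take $p=a_{s_j}g$ and $y=a_{s_j}x$. We conclude that on each compact set, $\delta(a_{s_j}x)\leq\epsilon_j\delta(x)$ with $\epsilon_j\to0$. In particular some $a_\tau$ multiplies $\delta$ by at most $1/2$ on $L_0$, and every compact set is carried into $L_0$ by some $a_s$. Iterating, and using \eqref{eq:mixed} for intermediate times, gives \textbf{C2} with $\kappa=(\log2)/\tau$.
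\end{proof}

\section{Eigenfunctions as Coordinates}
\label{sec:eigen}

Let $T$ be a contracting monoid, and put $\rho=R_f\maps T\to K$. Functions are now complex-valued. For a vector space $M$ on which $X$ acts, write $M_\lambda=\bigcup_k\ker(X-\lambda)^k$. Put
\[
\OO_\lambda=C^\infty(T)_\lambda,\qquad\OO=\bigoplus_\lambda\OO_\lambda,\qquad\ev(F)(s)=F(a_s).
\]
Then $\OO$ is an algebra, and $\ev(\OO_\lambda)\subseteq e^{\lambda s}\CC[s]$.

By \textbf{C1}, the characters of $K$ are indexed by a subgroup $\Gamma\subset i\R$, with $\chi_\omega(a_sf)=e^{\omega s}$. We regard functions on $K$ as functions on $T$ through $\rho$. Let $I_j$ be the ideal of functions whose derivatives of order less than $j$ vanish on $K$. Let $\Sigma$ be the multiset in $\CC/\Gamma$ in which $\lambda$ has multiplicity $\dim(I_1/I_2)_\lambda$.

The next result is a normal form of Poincar\'e--Dulac type. That eigenfunctions of a contraction are determined by finite jets is a classical idea \cite{Sternberg,Kopell}; see \cite{KR} for sharp forms. Recovering polynomial coordinates from the jets of a monoid action follows Grabowski and Rotkiewicz \cite{GR}, who treat $(\R,\cdot)$.

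\begin{thm}
\label{thm:coordinates}
For a contracting monoid, $(\Gamma,\Sigma)$ is a spectrum and $\OO$ is a weighted algebra with this spectrum. Polynomial generators are obtained by choosing one $\lambda\in\widetilde\Sigma$ in each class, and any elements of $\OO_\lambda$ that give a basis of $(I_1/I_2)_\lambda$.
\end{thm}
\begin{proof}
\emph{Jets.} Suppose a vector bundle over $K$ has a frame whose complex span $V$ is $X$-invariant, where $X$ acts on sections by the Leibniz rule. Fourier expansion gives
\begin{equation}
\label{eq:fourier}
(C^\infty(K)\otimes V)_\lambda=\bigoplus_{\omega\in\Gamma}\chi_\omega\otimes V_{\lambda-\omega}.
\end{equation}
The space $J^d=C^\infty(T)/I_{d+1}$ consists of the sections of a vector bundle over $K$, filtered by the subbundles $I_j/I_{d+1}$. We find such a frame for it by Floquet's method.

Write $\g=\m\oplus\n_f$ and $\xi=\xi'+\xi''$. Choose linear coordinates $u_i$ on $\m$ so that $K=\m/\Z^k$. The commuting operators $X_\eta$, $\eta\in\m$, form a flat connection, and $X_{\xi''}$ is a parallel endomorphism. The generators of $\Z^k$ act on the parallel sections over $\m$ by invertible maps $M_i$. These preserve the filtration and commute with each other and with $X_{\xi''}$. Choose logarithms $L_i$ that are polynomials in $M_i$. For parallel $v$, the sections $e^{-\sum u_iL_i}v$ descend to $K$. They trivialize the filtered bundle, and $X$ acts on them by the constant matrix $X_{\xi''}-\sum\xi_i'L_i$.

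By \eqref{eq:fourier}, $J^d_\lambda$ is finite-dimensional, and its graded pieces are the spaces $(I_j/I_{j+1})_\lambda$ for $j\leq d$. Moreover, bases of the spaces $(I_1/I_2)_\lambda$, for one $\lambda$ in each class, together form a frame of the conormal bundle $I_1/I_2$ with $X$-invariant span. So $|\Sigma|$ is the codimension $m$ of $K$. The multiset $\Sigma$ is conjugation-invariant because $X$ is real. The flow multiplies an eigensection of the conormal bundle by $e^{\lambda s}$, so \textbf{C2} gives $\operatorname{Re}\lambda\leq-\kappa$ on $\Sigma$.

\emph{Eigenfunctions are determined by their jets.} Let $(d+1)\kappa>-\operatorname{Re}\lambda$ and $F\in\OO_\lambda\cap I_{d+1}$. For each $x$, the function $e^{-\lambda s}F(a_sx)$ is a polynomial in $s$. It tends to zero by \textbf{C2}, so $F(x)=0$. Thus $\OO_\lambda\to J^d_\lambda$ is injective.

\emph{Every jet occurs.} Keep this $d$, and let $w\in J^d_\lambda$ be the jet of a function $u$. The maps $R_p$ preserve $K$ and $X$, so $R_p^*w\in J^d_\lambda$. Let $w_i$ be a basis of the span of all these jets, and write
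\[
R_p^*w=\sum_iF_i(p)\,w_i.
\]
The functions $F_i$ are smooth and linearly independent. Applying $X$ to $u(xp)$ in the variable $p$ gives $(Xu)(xp)$, so a power of $X-\lambda$ kills each $F_i$. Hence $F_i\in\OO_\lambda$, and their jets $[F_i]$ are independent.

Let $\ell,\ell'$ be functionals that take a derivative of order at most $d$ at a point of $K$. Applying $\ell$ in $p$ and $\ell'$ in $x$ to $u(xp)$ gives $\sum_i\ell(F_i)\ell'(w_i)$. By commutativity this is symmetric in $\ell,\ell'$. Such functionals separate $J^d$, so
\[
\sum_i[F_i]\otimes w_i=\sum_iw_i\otimes[F_i].
\]
The two independent families therefore have the same span, which contains $w=R_e^*w$. Thus $\OO_\lambda\cong J^d_\lambda$ for all large $d$.

\emph{Generators.} In particular, elements $x_1,\dots,x_m$ as in the statement exist. The products $x^\alpha$ with $|\alpha|=j$ form a frame of $I_j/I_{j+1}$ with $X$-invariant span. By \eqref{eq:fourier}, those $\chi_\omega x^\alpha$ of weight $\lambda$ form a basis of $(I_j/I_{j+1})_\lambda$. So the monomials of weight $\lambda$ form a basis of $J^d_\lambda\cong\OO_\lambda$ for large $d$.
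\end{proof}

\begin{cor}
\label{cor:spec}
For a contracting monoid, evaluation $\Phi\maps T\to\Spec\OO$ is a map of systems and an injective immersion. If $T$ has no boundary, it is a diffeomorphism.
\end{cor}
\begin{proof}
It is a map of systems because $F(a_sx)=(e^{sX}F)(x)$ for $F\in\OO$. It maps $K$ bijectively to the zero section, and its derivative is invertible along $K$. So it is an injective immersion near $K$. Any two points are carried into this neighborhood by some $R_{a_s}$, which is an injective immersion. This proves the first claim.

If $T$ has no boundary, then $C=\g$ and its flow is complete. The image of $\Phi$ is then open, invariant in both time directions, and contains the zero section. So it is everything.
\end{proof}

\section{Classification of Clocks}
\label{sec:classification}

\begin{thm}[Classification]
\label{thm:classification}
Each of the following is a clock, and every clock without boundary is isomorphic to exactly one of them:
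\begin{enumerate}
\item $(\R,\partial_t,0)$;
\item $T(\Gamma,\Sigma)$, for an admissible spectrum $(\Gamma,\Sigma)$;
\item the reverse of $T(\Gamma,\Sigma)$, for an admissible spectrum with $\Sigma\neq\emptyset$.
\end{enumerate}
\end{thm}

Lemma \ref{lem:exist} shows that the models are clocks. Lemma \ref{lem:injective} extracts an injectivity condition from uniqueness of endomorphisms. Lemma \ref{lem:admissible} shows that this condition forces admissibility and determines the vector field.

\begin{lem}
\label{lem:exist}
For an admissible spectrum, $T(\Gamma,\Sigma)$ is a clock and a contracting monoid, with $\OO=A(\Gamma,\Sigma)$.
\end{lem}
\begin{proof}
Write $A=A(\Gamma,\Sigma)$. Define an algebra map $\Delta\maps A\to A\otimes A$ by
\[
\Delta\chi_\omega=\chi_\omega\otimes\chi_\omega,\qquad
\Delta x_{\lambda,j}=\sum_{i=0}^j\binom ji\,w_{\lambda,i}\otimes w_{\lambda,j-i}.
\]
It preserves conjugation and maps $A_\lambda$ into $A_\lambda\otimes A_\lambda$. Under $\ev$ it becomes substitution of $s+t$ for $s$. By Lemma \ref{lem:degrees}, identities on a generator can be checked after applying $\ev$ to each tensor factor. So $\Delta$ is coassociative and cocommutative, has counit $e$, and satisfies $\Delta X=(X\otimes1)\Delta$.

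Thus $pq=(p\otimes q)\Delta$ makes $\Spec A$ a commutative smooth monoid. Each $R_p$ is an endomorphism of the system, and so $X=X_\xi$ for $\xi=X(e)$. Let $f$ send every $\chi_\omega$ to $1$ and every $x_{\lambda,j}$ to $0$. Then $R_f$ is the projection to the zero section, and Kronecker's theorem gives \textbf{C1}. On compact sets, $\delta$ is comparable to $\sum|x_i|$, summed over polynomial generators. Since $e^{sX}$ decays exponentially on $A_\lambda$ for $\lambda\in\widetilde\Sigma$, we get \textbf{C2}.

The generators give a frame of the conormal bundle with $X$-invariant span. By \eqref{eq:fourier} and Theorem \ref{thm:coordinates}, $\OO=A$.

The map $(t,b)\mapsto t\,g(b)$ is a solution with initial condition $g$. For uniqueness, let $\gamma,\gamma'$ be endomorphisms that agree at $e$, and hence along its trajectory. If $F$ is a character or a generator, of weight $\lambda$, then $F\gamma-F\gamma'$ lies in $\OO_\lambda=A_\lambda$ and is killed by $\ev$. So it is zero. These functions separate points, so $\gamma=\gamma'$.
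\end{proof}

\begin{lem}
\label{lem:injective}
If a contracting monoid without boundary is a clock, then $\ev$ is injective on $\OO_\lambda$ for every $\lambda\in\widetilde\Sigma$.
\end{lem}
\begin{proof}
Suppose it fails for $\lambda$. Multiplying by monomials shows that it fails for every weight whose class is $\succeq\lambda$. So we may assume that the class of $\lambda$, and hence that of $\bar\lambda$, is maximal in $\Sigma$.

The kernel of $\ev$ in $\OO_\lambda$ is $X$-invariant, so it contains $F\neq0$ with $XF=\lambda F$. Since $\OO_\lambda/N_\lambda\neq0$, there is a functional $\ell\neq0$ on $\OO_\lambda$ that vanishes on $N_\lambda$ and satisfies $\ell X=\lambda\ell$. If $\lambda-\bar\lambda\in\Gamma$, the involution $\sigma$ of \eqref{eq:sigma} commutes with $X-\lambda$ and preserves $\ker\ev$ and $N_\lambda$. In that case we choose $F$ and $\ell$ with $\sigma F=F$ and $\ell\sigma=\bar\ell$.

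Define a conjugation-preserving $\CC[\Gamma]$-algebra map $\tau\maps\OO\to\OO$ as follows. On $U_\lambda$ put $\tau(u)=\ell(u)F$, on $U_{\bar\lambda}$ use the conjugate formula, and on the $U_\mu$ of all other classes put $\tau=0$. For $\mu\in\widetilde\Sigma$, a monomial in $N_\mu$ involves only generators whose classes are not maximal. Hence $\tau(N_\mu)=0$. So $\tau=\ell(-)F$ on all of $\OO_\lambda$, and $\tau=0$ on $\OO_\mu$ for the classes of $\Sigma$ other than $\lambda,\bar\lambda$. It follows that $\tau$ commutes with $X$ on generators, and therefore everywhere.

By Corollary \ref{cor:spec}, $\tau$ induces an endomorphism of the system $T$. It sends $e$ to $f$, because $F(e)=0$. It differs from $R_f$, because $R_f^*$ kills $U_\lambda$ and $\tau$ does not. This contradicts uniqueness.
\end{proof}

\begin{lem}
\label{lem:admissible}
Let $T$ be a contracting monoid such that $\ev$ is injective on $\OO_\lambda$ for every $\lambda\in\widetilde\Sigma$. Then $(\Gamma,\Sigma)$ is admissible, and there is an isomorphism of weighted algebras $\OO\cong A(\Gamma,\Sigma)$ preserving $\ev$.
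\end{lem}
\begin{proof}
For $\lambda\in\widetilde\Sigma$, the spaces $\ev(N_\lambda)\subset\ev(\OO_\lambda)$ are closed under differentiation. So they are spanned by the functions $s^je^{\lambda s}$ with $j<\dim N_\lambda$ and with $j<\dim\OO_\lambda$, respectively. Put
\[
x_{\lambda,j}=\ev^{-1}(s^je^{\lambda s})\in\OO_\lambda\qquad(\dim N_\lambda\leq j<\dim\OO_\lambda).
\]
By injectivity, $\chi_\omega x_{\lambda,j}=x_{\lambda+\omega,j}$ and $\overline{x_{\lambda,j}}=x_{\bar\lambda,j}$. By Theorem \ref{thm:coordinates}, these elements give polynomial generators. As before, call the exponent of $s$ the degree. Since $N_\lambda=0$ exactly for atoms, the generators of degree $0$ correspond to the atomic members, and the others to the resonant members.

Fix $\lambda\in\widetilde\Sigma$. The monomials of weight $\lambda$ have degrees $0,\dots,\dim\OO_\lambda-1$, each occurring once. Only one has degree $0$, which is \textbf{A1}.

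Call a monomial in the resonant generators \emph{small} if its class is $\preceq\lambda$. Completing by atomic generators, we see that the small monomials also have the degrees $0,\dots,\dim\OO_\lambda-1$, each occurring once. Let $y_0,\dots,y_r$ be the small generators in order of increasing degree, with classes $\mu_i$. If there are none, there is nothing more to check for $\lambda$.

Every $j<\deg y_i$ is the degree of a monomial of class $\mu_i$. The resonant part of that monomial is small, so it is the unique small monomial of degree $j$. Therefore
\begin{equation}
\label{eq:small}
\text{every small monomial of degree less than $\deg y_i$ has class $\preceq\mu_i$.}
\end{equation}
In particular $\mu_0\preceq\dots\preceq\mu_r$. Degree $1$ occurs, so $\deg y_0=1$. Put $c=\lfloor\lambda/\mu_0\rfloor$. The small monomials $y_0^j$, $j\leq c$, use up the degrees $0,\dots,c$. So $\deg y_i>c$ for $i\geq1$, and \eqref{eq:small} gives $c\mu_0\preceq\mu_i\preceq\lambda$. Hence $\lfloor\mu_i/\mu_0\rfloor=c$, which is \textbf{A2}.

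As in Lemma \ref{lem:degrees}, the small monomials are now $1,y_0,\dots,y_0^c,y_1,\dots,y_r$. So $\deg y_i=c+i$ for $i\geq1$, and the degrees are those of Definition \ref{def:admissible}. Finally, injectivity and $\ev X=\frac d{ds}\ev$ give $Xx_{\lambda,j}=\lambda x_{\lambda,j}+jw_{\lambda,j-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:classification}]
The listed systems are clocks by Lemma \ref{lem:exist}. By Theorem \ref{thm:attractor}, a clock without boundary is, up to reversal, $\R$ or a contracting monoid. In the second case it is some $T(\Gamma,\Sigma)$, by Lemmas \ref{lem:injective} and \ref{lem:admissible} and Corollary \ref{cor:spec}. Inversion identifies $\R$ and each $T(\Gamma,\emptyset)$ with its reverse.

The three types are distinguished by the trajectory of $e$. In (1) neither half of it is relatively compact. In (2) the forward half is. In (3) only the backward half is, since an atomic coordinate grows exponentially. Finally, in $T(\Gamma,\Sigma)$ the torus $K$ is the set of forward limit points, $\Gamma$ is the set of imaginary eigenvalues of $X$, and $\Sigma$ is read from $I_1/I_2$. So the spectrum is an invariant.
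\end{proof}

\begin{rmk}
\label{rmk:strip}
Lemma \ref{lem:injective} fails with boundary. The strip $\R\times[-1,1]$, with coordinatewise multiplication and $X=-x\partial_x-2y\partial_y$, is a contracting monoid. By Theorem \ref{thm:coordinates}, an endomorphism of the system has the form $(ax,\,by+cx^2)$. Preserving the strip forces $c=0$ and $|b|\leq1$. So the strip is a clock, although $\ev(y-x^2)=0$ and the same vector field on $\R^2$ is not a clock.
\end{rmk}

\section{Existence and Uniqueness}
\label{sec:uniqueness}

The existence and uniqueness theorem of \cite[Section 6]{AMM} states that $\D$ is an isomorphism from $T$-flows to $T$-complete systems, provided that the clock is compatible and every $\D\phi$ is $T$-complete. We now determine when the second hypothesis holds.

\begin{thm}
\label{thm:uniqueness}
For a clock $T$, with or without boundary, the following are equivalent.
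\begin{enumerate}
\item The derivative of every $T$-flow is $T$-complete.
\item Every system has the uniqueness property.
\end{enumerate}
These conditions are unchanged by reversal, and they hold for $\R$ and $\Rplus$. If $T$ is a contracting monoid, they are equivalent to:
\begin{enumerate}
\setcounter{enumi}{2}
\item $\ev$ is injective on $\OO$.
\end{enumerate}
For $T=T(\Gamma,\Sigma)$, they hold if and only if the atoms of $\Sigma$ are $\Z$-linearly independent in $\CC/\Gamma$ and at most one member of $\Sigma$ is resonant.
\end{thm}
\begin{proof}
Reversal changes the sign of every vector field involved. The map $(t,b)\mapsto\phi(t,g(b))$ solves $\D\phi$ with initial condition $g$, so (2) implies (1). For $\R$ and $\Rplus$, condition (2) is the classical uniqueness theorem. By Theorem \ref{thm:attractor}, we may now assume that $T$ is a contracting monoid.

($1\implies3$) Suppose $\ev$ is not injective. Then it is not injective on some $\OO_\lambda$, so there is $F\neq0$ with $XF=\lambda F$ and $F(e)=0$. The commuting operators $R_p^*$ have a common eigenvector $G\in\OO_\lambda$, say $G(xp)=\chi(p)G(x)$. Taking $x=e$ shows that $G(e)\neq0$ and $\chi=G/G(e)$. So $\chi$ is a smooth homomorphism to $(\CC,\cdot)$ with $X\chi=\lambda\chi$. The flow $\phi(t,z)=\chi(t)z$ on $\CC$ has derivative $\dot z=\lambda z$. Both $F$ and $0$ solve this system with initial condition $0$.

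($3\implies2$) Use the generators of Lemma \ref{lem:admissible}, and write $\ev(x^\alpha)=s^{j(\alpha)}e^{\lambda(\alpha)s}$. We first show that a smooth function $h$ vanishing on $\{a_s:s\geq0\}$ lies in every $I_d$. It has a Taylor series $\sum c_\alpha x^\alpha$ along $K$, with $c_\alpha\in C^\infty(K)$. By \textbf{C2}, for every $d$,
\[
\sum_{|\alpha|\leq d}c_\alpha(a_sf)\,s^{j(\alpha)}e^{\lambda(\alpha)s}=O(e^{-(d+1)\kappa s}).
\]
Suppose some $c_\alpha\neq0$. Among such $\alpha$, keep those with $\operatorname{Re}\lambda(\alpha)$ largest, and among these keep those with $j(\alpha)$ largest. This leaves a finite set $P$. Taking $d$ large, we find
\[
\sum_{\alpha\in P}c_\alpha(a_sf)\,e^{i\operatorname{Im}\lambda(\alpha)s}\longrightarrow0.
\]
By (3), the numbers $\lambda(\alpha)$ for $\alpha\in P$ are distinct modulo $\Gamma$. Fix $\alpha\in P$ and $\omega\in\Gamma$, multiply by $e^{-(\omega+i\operatorname{Im}\lambda(\alpha))s}$, and take the mean over $s\geq0$. The Fourier series converge uniformly, so the result is the coefficient of $\chi_\omega$ in $c_\alpha$. All these coefficients therefore vanish, a contradiction.

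Now let $\gamma,\gamma'\maps T\to(E,Z)$ be maps of systems that agree at $e$. Embed $E$ in Euclidean space and put $h=\gamma-\gamma'$. Then $h$ vanishes on the trajectory of $e$, so its components lie in every $I_d$. Fix $x\in T$. By \textbf{C2}, $h(a_sx)$ decays faster than any exponential. The trajectories $\gamma(a_sx)$ and $\gamma'(a_sx)$ of $Z$ stay in a compact set, on which $Z$ has a Lipschitz constant $c$. By Gr\"onwall's inequality, $|h(x)|\leq e^{cs}|h(a_sx)|\to0$. So $\gamma=\gamma'$. Applying this for each parameter value gives (2).

Finally, $\ev$ is injective on $A(\Gamma,\Sigma)$ exactly when distinct monomials differ in weight or degree. Equivalently, the pairs (class, degree) of the members of $\Sigma$ are $\Z$-linearly independent in $(\CC/\Gamma)\times\Z$. Atomic members have degree $0$. Subtracting atomic pairs from a resonant pair leaves $(0,j)$ with $j\geq1$. The stated criterion follows.
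\end{proof}

\begin{example}[Two flows with one derivative]
The clock $T(0,\{-2,-3\})$ is $(\R^2,\cdot)$ with $X=-2x\partial_x-3y\partial_y$. It acts on $\R$ by $z\mapsto x^3z$ and also by $z\mapsto y^2z$. Both flows have derivative $\dot z=-6z$. So $\D$ is not injective, and the second hypothesis of the theorem in \cite{AMM} cannot be dropped.
\end{example}

A \emph{curve object} \cite[Definition 4.1]{CCL} is a pointed system relative to which all solutions are unique, whose vector field commutes with itself, and which is complete relative to itself. The middle condition is automatic for manifolds. The proof of ($1\implies3$) uses only the state space $\CC$, so Theorem \ref{thm:uniqueness} still holds if state spaces have no boundary. Together with Theorem \ref{thm:classification}, it gives the following.

\begin{cor}
\label{cor:curve}
In the tangent category of smooth manifolds without boundary, the curve objects are, up to isomorphism and reversal, $\R$ and those $T(\Gamma,\Sigma)$ whose atoms are $\Z$-linearly independent in $\CC/\Gamma$ and which have at most one resonant member.
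\end{cor}

\section{The Comparison Lemma}
\label{sec:comparison}

For vector fields, \cite{AMM} measures stability in $\Rplus$ with the zero vector field. Their Axiom \textbf{D4}, the \define{comparison lemma}, then reads as follows: if $V\maps T\to\Rplus$ is smooth and $XV\leq0$, then $V\leq V(e)$. Their Axiom \textbf{D4'} is the same statement with parameters, and follows pointwise.

\begin{thm}
\label{thm:comparison}
A clock, with or without boundary, satisfies the comparison lemma if and only if it is isomorphic to one of
\[
(\Rplus,\partial_t,0),\qquad T(\Gamma,\emptyset),\qquad([0,1],-\kappa x\partial_x,1)\ \text{ with }\kappa>0.
\]
\end{thm}
\begin{proof}
The third system is a clock, since its endomorphisms satisfy $x\gamma'=\gamma$ and so are the maps $x\mapsto px$ with $p\in[0,1]$. In all three cases the forward trajectory of $e$ is dense, which gives the comparison lemma.

Conversely, the function $e^{-t}$ rules out $(\R,\partial_t,0)$, and the function $t$ rules out $(\Rplus,-\partial_t,0)$. By Theorem \ref{thm:attractor}, it remains to consider a contracting monoid $(T,X,e)$ and its reverse. If $T=K$, both are $T(\Gamma,\emptyset)$. So assume $T\neq K$. Then $e\notin K$, since $K$ is an ideal.

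For a smooth $b\geq0$ with compact support in $T\setminus K$, put
\[
W_b(x)=\int_0^\infty b(a_sx)\,ds.
\]
By \textbf{C2}, the integrand vanishes for large $s$, uniformly on compact sets. So $W_b$ is smooth, vanishes on $K$, and satisfies $XW_b=-b$. If $b(e)>0$, then $V=e^{-W_b}$ satisfies $-XV\leq0$ and $V(f)>V(e)$. This rules out the reverse.

Suppose $(T,X,e)$ satisfies the comparison lemma. The set $L=K\cup\{a_s:s\geq0\}$ is compact. If $x\notin L$, choose $b$ supported outside $L$ with $b(x)>0$. Then $W_b(x)>0=W_b(e)$, a contradiction. So $T=L$. Since $T$ is connected, $\dim K<\dim T$, and Sard's theorem gives $\dim T=1$ and $K=\{f\}$.

By Theorem \ref{thm:coordinates}, $\OO=\CC[x]$ for a real function $x$ with $Xx=-\kappa x$ for some $\kappa>0$. By Corollary \ref{cor:spec}, $x$ is an injective immersion. As $x(f)=0$, we can normalize $x(e)=1$. Then $x$ is a diffeomorphism from $T=L$ onto $[0,1]$.
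\end{proof}

\end{document}
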